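# Fitting tree metrics and ultrametrics within $2^{1/p}+\varepsilon$ on data of bounded precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well a tree metric or an ultrametric can be fitted to pairwise dissimilarities when the error is measured in the $\ell_p$ norm, $1\le p<\infty$. Ailon and Charikar obtained the ratio $O((\log n\log\log n)^{1/p})$ for both problems, and the ratio $M+2$ for $M$-level hierarchical clustering. For every fixed precision of the data we obtain the ratio $2^{1/p}+\varepsilon$ in polynomial time. This is $2+\varepsilon$ for total error and $\sqrt2+\varepsilon$ for least squares. For tree metrics the data are integers between $1$ and $M$, and we avoid the factor 3 lost in the usual reduction to ultrametrics. For ultrametrics we only require distinct values to differ by a factor of at least $1+1/M$, so the number of levels is unrestricted. Neither the ratio nor the exponent of the running time depends on $M$. The algorithm is a local search that removes a set of leaves and regrafts it as a new subtree. Its analysis glues the current tree to an optimal tree along the clusters on which the two nearly agree.

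## 1. Introduction

Let $X$ be a set of $n\ge 2$ objects, with a dissimilarity $D_{uv}>0$ for each pair. Placing the objects at nodes of a tree with nonnegative edge lengths gives a *tree metric* on $X$. (The tree may have further nodes. Zero distances can be removed by an arbitrarily small perturbation.) An *ultrametric* is a distance function with $U_{uw}\le\max(U_{uv},U_{vw})$ for all distinct $u,v,w$. It describes a hierarchy of clusterings. Numerical taxonomy asks for a tree metric or ultrametric $d$ minimizing
$$\|d-D\|_p=\Big(\sum_{uv}|d_{uv}-D_{uv}|^p\Big)^{1/p}.$$

Measured dissimilarities are often small counts, or numbers with a few significant digits. Fitting remains hard on such data, since two values already encode correlation clustering. The known guarantees, however, are large or deteriorate as more values are allowed. We address two questions. *Is there one small ratio that can be achieved at every fixed precision? Can general trees be fitted as accurately as ultrametrics?*

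### 1.1. Related Work

Under the $\ell_\infty$ norm the closest ultrametric can be found exactly [10]. Agarwala et al. [1] gave a 3-approximation for trees in that norm. Their reduction to ultrametrics, developed further in [7], loses a factor 3 in each $\ell_p$ norm.

Ailon and Charikar [2] gave an $O((\log n\log\log n)^{1/p})$ approximation for trees and ultrametrics. They also gave an $(M+2)$-approximation for the $\ell_1$ ultrametric problem on data in $\{1,\dots,M+1\}$. Harb, Kannan and McGregor [13] obtained $O((k\log n)^{1/p})$ for data with $k$ distinct values. Di Summa, Pritchard and Sanità [9] obtained $O(1+(\rho-1)^{-1})$ for total additive distortion by an ultrametric, where $\rho$ is the least ratio between distinct input values. We measure precision in the same way.

For $p=1$, Cohen-Addad et al. [7] found the first constant ratio on arbitrary data. An, Kao, Lee and Lee [3] lowered it to $25.7846$ for ultrametrics, which gives about $77.4$ for trees. For $1<p<\infty$, the recent paper [11] still lists the bound of [2] as the best known.

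Smaller ratios are known in two special cases. Karpinski and Schudy [14] gave an approximation scheme for $M$-level clustering when the number of clusters is also fixed. For correlation clustering, which is APX-hard [6], a ratio just below $4/3$ has been announced [4].

The work closest to ours in method is the local search of Cohen-Addad, Lolck, Pilipczuk, Thorup, Yan and Zhang [8] for correlation clustering. We follow their plan of swapping in optimal clusters, discarding vertices of high degree, and finding a good swap by sampling from a small candidate set. As there, and as for the expansion moves of [5], the factor 2 arises because a pair can be affected by two moves.

### 1.2. Our Results

Our main result is a $(2^{1/p}+\varepsilon)$-approximation for the closest **tree metric** when $D$ takes values in $\{1,\dots,M\}$ (Theorem 4). The algorithm is randomized and runs in time $f(M,p,\varepsilon)\,n^{O(1)}$. It competes with all trees, with arbitrary real edge lengths and any number of branches.

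We obtain the same ratio for the closest **ultrametric** on a larger class of inputs (Theorem 3). Call $D$ *$M$-separated* if any two of its values $a<b$ satisfy $b\ge(1+1/M)a$. Numbers with a fixed number of significant digits and arbitrary exponents have this property. For the $M$-level problem of [2] we get the ratio $2+\varepsilon$ in place of $M+2$ (Corollary 2).

The function $f$ is very large. We do not obtain a polynomial running time for data of unrestricted precision, and for correlation clustering itself the ratios of [4, 8] are better than ours. Arithmetic operations, including $p$-th powers, are counted at unit cost.

The difficulty in extending [8] is that one top-level cluster may contain an entire hard instance, so we cannot hope to find it together with its subtree. Moving the levels one at a time, on the other hand, charges the same pair repeatedly. We instead keep the upper part on which the current and optimal trees nearly agree, and move each optimal subtree hanging from this part exactly once. The two trees disagree substantially around every such subtree, and this pays for finding it only approximately. For general trees, a move may also change the depths of the objects.

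Section 2 states one theorem covering all of these problems. Section 3 proves it and derives the applications.

## 2. Hierarchical Clustering

An ultrametric $U$ with values in $\{1,\dots,L\}$ is a rooted tree with levels $0,\dots,L$. The leaves, at level $0$, are the elements of $X$. The nodes at level $t\ge1$, also called clusters, are the classes of the relation $U_{uv}\le t$. The value $U_{uv}$ is the level of the lowest common ancestor of $u$ and $v$. Nodes may have a single child.

We let each element also choose a colour. Colours will represent depths in Section 3.4, and a reader interested only in ultrametrics may assume there is one colour.

**Definition 1.** Let $\Lambda\ge2$. A *$\Lambda$-regular instance* consists of:

- scales $\omega_1,\dots,\omega_L>0$ with $1+1/\Lambda\le\omega_{t+1}/\omega_t\le\Lambda$;
- a set $H$ of at most $\Lambda$ colours, and a *default colour* $\hat h_u$ for each $u\in X$;
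- for each pair $uv$, costs $c_{uv}(i,j,t)\in[0,\Lambda\omega_L]$, where $i,j$ are the colours of $u,v$ and $1\le t\le L$;
- for each pair $uv$, a *target level* $\hat t_{uv}$ that minimizes $c_{uv}(\hat h_u,\hat h_v,\cdot)$.

These must satisfy the following conditions.

- **(R1)** $c_{uv}(i,j,t)\le\max\{c_{uv}(i,j,s),c_{uv}(i,j,r)\}$ whenever $s\le t\le r$.
- **(R2)** $|c_{uv}(i,j,s)-c_{uv}(i,j,t)|\le\Lambda\omega_t$ whenever $s\le t$.
- **(R3)** $c_{uv}(i,j,t)\ge\omega_{\max(t,\hat t_{uv})}/\Lambda$ unless $(i,j,t)=(\hat h_u,\hat h_v,\hat t_{uv})$.
- **(R4)** If $|H|>1$, then $L\le\Lambda$.

A *solution* is a colouring $h$ together with an ultrametric $U$ with values in $\{1,\dots,L\}$. We denote it simply by $U$, and put $\mathrm{cost}(U)=\sum_{uv}c_{uv}(h_u,h_v,U_{uv})$.

Condition (R3) says that two solutions cannot differ on a pair unless one of them pays for it. It plays the role that fragility plays in [14].

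**Theorem 1.** *For $0<\varepsilon\le1$, there is a randomized algorithm that, given a $\Lambda$-regular instance, runs in time $f(\Lambda,\varepsilon)(nL)^{O(1)}$ and with probability at least $1-1/n$ returns a solution of cost at most $2+\varepsilon$ times the optimum. The exponent is an absolute constant.*

Taking one colour, $L=\Lambda=M+1$, $\omega_t=t$ and $c_{uv}(t)=|t-D_{uv}|$ gives the first application.

**Corollary 2.** *For all fixed $M$ and $\varepsilon>0$, $M$-level hierarchical clustering has a randomized polynomial time $(2+\varepsilon)$-approximation.*

## 3. A Local Search Approach

A *regraft* is specified by a node $z$ of the current tree, at some level $\tau+1$, and a set $Z\subseteq X$ with new colours and a new tree whose root is at level $\tau$. We attach this tree as a new child of $z$, delete the old leaves of $Z$, and then delete nodes with no leaves below them. Pairs outside $Z$ are unaffected. For $u\in Z$ and $v\notin Z$, the new distance is the level of the lowest common ancestor of $z$ and $v$.

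Let $\delta\le1/2$ be the reciprocal of an integer, to be chosen later. Let $m$ be the least integer with $(1+1/\Lambda)^m\ge\delta^{-4}$, so that $\omega_{t+m}\ge\delta^{-4}\omega_t$. In Sections 3.1 and 3.2, **constants hidden by $O(\cdot)$ depend only on $\Lambda$**, and not on $\delta$. By (R4), if $|H|>1$ then all scales and all pair costs are $O(\omega_1)$.

### 3.1. The regrafting algorithm

We search for good regrafts with three tools: a short list of shapes for the new subtree, a short list of small sets containing $Z$, and a way to choose $Z$ within such a set.

A *template for level $\tau\ge 1$* is a symmetric matrix $W$ with at most $(m+1)\delta^{-4}$ rows and entries in $\{\max(1,\tau-m),\dots,\tau\}$, such that $W_{ik}\le\max(W_{ij},W_{jk})$ for all $i,j,k$. Labelling the elements of a set by rows of $W$ defines an ultrametric on that set. The number of templates for $\tau$ is bounded in terms of $\Lambda$ and $\delta$. Constant-size sketches of hierarchies were used for other objectives in [15].

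**Lemma 1.** *Let $V$ be an ultrametric on a set $Z$ with values at most $\tau$, and fix the colours. Some labelling of $Z$ by the rows of a template for $\tau$ costs at most $O(\delta^4|Z|^2\omega_\tau)$ more than $V$ on the pairs of $Z$.*

**Proof:** Let $t(u)$ be the least level $t\ge\max(1,\tau-m)$ at which the cluster of $u$ has at least $\delta^4|Z|$ elements. Then $t(u)\le\tau$. Label $u$ by this node. Each level supplies at most $\delta^{-4}$ labels. Let $W$ record the levels of their lowest common ancestors. The new distance of $uv$ is $\max(V_{uv},t(u),t(v))$.

Suppose this distance is $t(u)>V_{uv}$. If $t(u)=\tau-m$, then by (R2) the cost changes by at most $\Lambda\delta^4\omega_\tau$. Otherwise $v$ lies in the cluster of $u$ at level $t(u)-1$, which has fewer than $\delta^4|Z|$ elements. There are at most $\delta^4|Z|^2$ pairs of this second kind, and each changes its cost by at most $\Lambda\omega_\tau$. □

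Let $G_\tau$ be the graph on $X$ whose edges are the pairs with $\hat t_{uv}\le\tau$. For $1\le s\le n$, let $G_{\tau,s}$ be its subgraph induced by the vertices of degree at most $2s/\delta$. For a vertex $v$ of $G_{\tau,s}$, let $P_0$ consist of $v$ and its neighbours in $G_{\tau,s}$, and put
$$P_{i+1}=P_i\cup\{u\in G_{\tau,s}: u\text{ has at least }\delta^4s\text{ neighbours in }P_i\}.$$
The sets $P_i$, over all $v$ and $0\le i\le\delta^{-4}$, are the *$(\tau,s)$-pools*. We have $|P_0|\le3s/\delta$, and counting the edges at $P_i$ gives $|P_{i+1}|\le(1+2\delta^{-5})|P_i|$. Hence every such pool has at most $Ks$ elements, where $K\ge1$ depends only on $\delta$.

**Lemma 2.** *Every set $Y$ of at most $s$ vertices of $G_{\tau,s}$ can be partitioned into singletons and at most $\delta^{-2}$ further parts, each contained in a $(\tau,s)$-pool, so that at most $3\delta^2s^2$ edges join different parts.*

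**Proof:** While some $v\in Y$ has at least $\delta^2s$ neighbours in $Y$, consider the sets $P_i$ grown from $v$. For some $i<\delta^{-4}$ we have $|Y\cap(P_{i+1}\setminus P_i)|\le\delta^4s$. Remove $Y\cap P_i$ from $Y$ as a part.

This part has at most $\delta^4s^2$ edges to the remaining vertices in $P_{i+1}$. By the definition of $P_{i+1}$, it has at most $\delta^4s^2$ edges to the other remaining vertices. It has at least $\delta^2s$ elements, so there are at most $\delta^{-2}$ rounds, which cut at most $2\delta^2s^2$ edges in all. At the end $Y$ spans at most $\delta^2s^2$ edges, and we split it into singletons. □

The third tool is the block sampling method of Goldreich, Goldwasser and Ron [12]. It was observed in [14] that such methods tolerate arbitrary unary terms. We include a proof for completeness.

**Lemma 3.** *Let $F(x)=\sum_u a_u(x_u)+\sum_{uv}b_{uv}(x_u,x_v)$ be a function of $k$ variables, each with $q$ possible labels. Suppose each $b_{uv}$ takes its values in an interval of length $B$. For $\theta>0$, in time $f(q,\theta)k^{O(1)}$ one can find $x$ such that $F(x)\le\min F+\theta Bk^2$ with probability at least $1/2$.*

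**Proof:** Shift each $b_{uv}$ into $[0,B]$. Put $g=\lceil16/\theta\rceil$ and $r=\lceil(8q/\theta)^2\rceil$. If $k\le g$, use exhaustive search. Otherwise divide the variables into $g$ blocks of size at most $2k/g$. For each block, independently draw $r$ uniformly random variables, with repetition.

Try all $q^{gr}$ ways of guessing a label for each draw. Given the guesses, assign to $u$ the label $\ell$ minimizing
$$a_u(\ell)+\frac kr\sum_v b_{uv}(\ell,\text{guess for }v),$$
where $v$ runs over the draws for the block of $u$ that fall outside that block. Return the best assignment found.

For the analysis, let $x^0$ be optimal. Obtain $x^i$ from $x^{i-1}$ by reassigning block $i$ as above, using the labels of $x^{i-1}$ as guesses. Then $x^g$ is one of the assignments tried. The draws for block $i$ are independent of $x^{i-1}$. So the displayed quantity is an unbiased estimate of $a_u(\ell)+\sum_{v\text{ outside the block}}b_{uv}(\ell,x_v^{i-1})$, with standard deviation at most $Bk/\sqrt r$.

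The choice made for $u$ therefore loses at most $2qBk/\sqrt r$ in expectation on these terms. Pairs inside a block lose at most $B(2k/g)^2$ in total. Hence
$$\mathbb E[F(x^g)]-\min F\le(2q/\sqrt r+4/g)Bk^2\le\theta Bk^2/2,$$
and Markov's inequality completes the proof. □

The algorithm is given in Figure 1.

```
REGRAFT-SEARCH
(1) let U have default colours and all distances L
(2) if cost(U) = 0, return U
(3) form the following candidates:
    (a) every regraft of a single element, with any colour
    (b) for every node z at a level τ+1 ≥ 2, every s,
        every (τ,s)-pool P and every template W for τ:
          let P_z be the elements of P that lie below the
            ancestor of z at level min(L, τ+m)
          label each element of P_z "stay" or by a row of W
          regraft at z the elements that do not stay, with
            default colours and the distances given by W
    (c) if |H| > 1, for every template W for level L:
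          label each element of X by a colour and a row of W
(4) if the cheapest candidate costs at most (1 - ε/(6n)) cost(U),
        replace U by it and go to (2)
(5) return U
```

**Figure 1. Algorithm REGRAFT-SEARCH. In (b) and (c), the labels are chosen by applying Lemma 3 to the cost of the resulting solution.**

We check that Lemma 3 applies. In (b), pairs with one endpoint in $P_z$ give unary terms. A pair inside $P_z$ has distance at most $\min(L,\tau+m)$ under every labelling. So its cost ranges over an interval of length at most $B=\Lambda^{m+\Lambda}\omega_\tau$. This follows from (R2) if $|H|=1$, and from the bound $\Lambda\omega_L\le\Lambda^\Lambda\omega_1$ otherwise. The same $B$ works in (c), with $\tau=L$.

We take $\theta=\delta^4/(K^2\Lambda^{m+\Lambda})$. A successful call then has additive error at most $\delta^4s^2\omega_\tau$ in (b), and at most $\delta^4n^2\omega_L$ in (c).

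### 3.2. The approximation guarantee

Fix the current solution $U$ and an optimal solution $V$, and put $\Phi=\mathrm{cost}(U)+\mathrm{cost}(V)$. Assume that all calls to Lemma 3 succeed. We will exhibit a list of at most $n$ candidates $U'$, possibly with repetitions, such that
$$\sum_{U'}\big(\mathrm{cost}(U')-\mathrm{cost}(U)\big)\le2\,\mathrm{cost}(V)-\mathrm{cost}(U)+O(\delta\Phi).\tag{1}$$

Suppose first that $|H|>1$ and $\Phi\ge\delta^3\omega_1n^2$. By Lemma 1, some candidate of type (c) costs at most
$$\mathrm{cost}(V)+O(\delta^4\omega_1n^2)\le\mathrm{cost}(V)+O(\delta\Phi).$$
This candidate alone satisfies (1). From now on we therefore assume that
$$|H|=1\quad\text{or}\quad\Phi<\delta^3\omega_1n^2.\tag{2}$$

Let $R$ be the set of elements with a non-default colour in $U$ or in $V$. It is empty if $|H|=1$. By (R3) and (2),
$$|R|\,n\,\omega_1=O(\Phi)\qquad\text{and}\qquad|R|=O(\delta n).\tag{3}$$

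Write $A_t(u)$ and $S_t(u)$ for the level-$t$ clusters of $u$ in $U$ and in $V$. The *discrepancy* of $u$ is
$$e(u)=\sum_{t=1}^{L-1}\omega_{t+1}\,|A_t(u)\,\triangle\,S_t(u)|.$$

**Observation 1.** $\sum_ue(u)=O(\Phi)$.

Indeed, only pairs with $U_{uv}\ne V_{uv}$ contribute. Let $r$ be the larger of the two levels. The pair contributes $O(\omega_r)$, because the scales grow geometrically. If $r\ne\hat t_{uv}$, then by (R3) the solution using level $r$ pays at least $\omega_r/\Lambda$ for the pair. If $r=\hat t_{uv}$, the other solution does.

**Definition 2.** Clusters $A$ of $U$ and $S$ of $V$, at the same level $t\ge1$, *match* if $|A\triangle S|\le\delta|A\cap S|$. They form an *anchored pair* if they match, and either they are the roots or their parents form an anchored pair. A node in no anchored pair is *free*. In particular, all leaves are free.

If $A$ and $S$ match, then $A\cap S$ is more than half of each, so a cluster matches at most one other. Thus the anchored nodes form a subtree of $U$ and a subtree of $V$, both containing the root, and matching is an isomorphism between these subtrees. Descendants of free nodes are free.

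**Lemma 4.** *Let $C$ be a free cluster of either tree, at level $t\ge1$. Then $\omega_{t+1}|C|\le2e(u)/\delta$ for every $u\in C$. If $|H|>1$, then also $|C|=O(\delta n)$.*

**Proof:** There is a level $r$ with $t\le r<L$ at which $A=A_r(u)$ and $S=S_r(u)$ do not match. Otherwise, downward induction from the root would show that $C$ is anchored. So
$$|C|\le|A\cup S|\le(1+1/\delta)|A\triangle S|\le\frac{2e(u)}{\delta\,\omega_{t+1}}.$$
Summing over $u\in C$ gives $\omega_1|C|^2=O(\Phi/\delta)$. The second statement now follows from (2). □

A *piece* is a free node of $V$ whose parent is anchored. The pieces partition $X$. Let $\tau(S)$ be the level of the piece $S$. Lemma 4 and Observation 1 give
$$\sum_{S:\ \tau(S)\ge1}\omega_{\tau(S)+1}|S|^2=O(\Phi/\delta).\tag{4}$$

We next divide each piece into *parts* that the algorithm can find. A piece at level $0$ is a part by itself. Now let $S$ be a piece at level $\tau\ge1$, let $s=|S|$, and let $z$ be the node of $U$ matched to the parent of $S$. Call $u\in S$ *exceptional* if at least one of the following holds:

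1. $u\in R$;
2. in $U$, the element $u$ is not below the ancestor of $z$ at level $\min(L,\tau+m)$;
3. $u$ has degree greater than $2s/\delta$ in $G_\tau$.

Each exceptional element becomes a singleton part. The rest of $S$ is partitioned by Lemma 2.

Let $V'$ be obtained from $V$ by replacing the subtree of each piece $S$ by its restrictions to the parts of $S$, each attached to the parent of $S$. Colours are unchanged. The only effect is that pairs in different parts of the same piece $S$ now have distance $\tau(S)+1$.

**Lemma 5.** $\mathrm{cost}(V')\le\mathrm{cost}(V)+O(\delta\Phi)$.

**Proof:** In the notation above, each changed pair of $S$ increases its cost by at most $\Lambda\omega_{\tau+1}$, by (R2). So an exceptional element $u$ accounts for an increase of $O(s\,\omega_{\tau+1})$. We sum this quantity over each of the three kinds.

For the first kind, $s=O(\delta n)$ by Lemma 4. The total is $O(|R|\delta n\omega_1)=O(\delta\Phi)$ by (3).

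For the second kind, $t=\tau+m$ is less than $L$. The level-$t$ ancestor $A$ of $z$ matches $S_t(u)$, and $u\notin A$. Hence $S_t(u)\setminus A_t(u)$ contains $A\cap S_t(u)$, which has at least $s/2$ elements. It follows that $e(u)\ge\omega_{\tau+m+1}s/2\ge\delta^{-4}\omega_{\tau+1}s/2$. The total is $O(\delta\Phi)$ by Observation 1.

For the third kind, $u$ has at least $s/\delta$ neighbours $v$ in $G_\tau$ outside $S$. Each has $V_{uv}\ge\tau+1>\hat t_{uv}$, so by (R3) the solution $V$ pays at least $\omega_{\tau+1}/\Lambda$ for $uv$. The total is $O(\delta\,\mathrm{cost}(V))$.

It remains to consider changed pairs with no exceptional endpoint. At most $3\delta^2s^2$ of those in $S$ are edges of $G_\tau$, and by (4) such pairs contribute $O(\delta\Phi)$ over all pieces. Every other such pair has default colours and $V_{uv}\le\tau+1\le\hat t_{uv}$. Its cost does not increase, by (R1) and the minimality of the cost at $\hat t_{uv}$. □

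Now glue the trees of $U$ and $V'$ by identifying the two nodes of each anchored pair. The result is one tree, in which each element $u$ has an *old leaf* $u_0$ from $U$ and a *new leaf* $u_1$ from $V'$, each with its own colour. Below a free node there are either only old leaves, or only new leaves belonging to a single part.

For a part $Z$, let $U_Z$ be the solution that uses the new leaves for $Z$ and the old leaves for all other elements. It is obtained from $U$ by one regraft.

**Lemma 6.** $\sum_Z\big(\mathrm{cost}(U_Z)-\mathrm{cost}(U)\big)\le2\,\mathrm{cost}(V')-\mathrm{cost}(U)+O(\delta\Phi)$.

**Proof:** Fix a pair $uv$. For $a,b\in\{0,1\}$, let $d_{ab}$ be the level of the lowest common ancestor of $u_a$ and $v_b$, and let $c_{ab}$ be the cost of the pair when these two leaves are used.

If $u$ and $v$ are in the same part, the pair contributes $c_{11}-c_{00}\le2c_{11}-c_{00}$ to the left side. Otherwise it contributes $c_{10}+c_{01}-2c_{00}$. So it suffices to show that the inequality
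$$c_{10}+c_{01}\le c_{00}+2c_{11}\tag{5}$$
holds for pairs in different parts, up to errors that sum to $O(\delta\Phi)$.

For a node $\alpha$ of the glued tree at level at least $1$, let $C_\alpha$ be the set of elements with exactly one of their two leaves below $\alpha$. If $\alpha$ comes from the anchored pair $(A,S)$, then $C_\alpha=A\triangle S$.

*Case 1: $u,v\notin R$.* The colours are the same in all four terms. Let $t_0$ be the highest level of an anchored node $\alpha$ with $u,v\in C_\alpha$, and let $t_0=0$ if there is no such node. Note that $t_0<L$.

Consider a level $t>t_0$. Write $u_a^t$ and $v_b^t$ for the level-$t$ ancestors of the four leaves, and let $I_{ab}$ be the indicator of $d_{ab}>t$, that is, of $u_a^t\ne v_b^t$. There are two possibilities.

- If $u_0^t=u_1^t$ or $v_0^t=v_1^t$, then $(I_{10},I_{01})$ is a permutation of $(I_{00},I_{11})$.
- Otherwise $I_{10}=I_{01}=I_{11}=1$. To see this, suppose $u_a^t=v_b^t=\alpha$ with $(a,b)\ne(0,0)$. Below $\alpha$ there is a new leaf, together with either an old leaf or a new leaf of another part. So $\alpha$ is anchored. Also $u,v\in C_\alpha$, which contradicts $t>t_0$.

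In both cases,
$$\max(I_{10},I_{01})=\max(I_{00},I_{11}),\qquad\min(I_{00},I_{11})\le\min(I_{10},I_{01})\le I_{11}.$$

Put $\bar d_{ab}=\max(d_{ab},t_0+1)$. The indicators of $\bar d_{ab}>t$ satisfy the displayed relations for every $t$, since for $t\le t_0$ they all equal $1$. Hence the numbers $\bar d_{ab}$ satisfy the same relations. Consequently one of $\bar d_{10},\bar d_{01}$ equals $\bar d_{11}$, and the other lies between $\bar d_{00}$ and $\bar d_{11}$. By (R1), inequality (5) holds for the costs at the levels $\bar d_{ab}$.

If $t_0=0$, this is (5) itself. Otherwise (R2) shows that (5) holds with error at most $5\Lambda\omega_{t_0+1}$. Summing over anchored pairs $(A,S)$, with $t$ denoting their level, we bound the total error by $5\Lambda$ times
$$\sum_{(A,S)}\omega_{t+1}|A\triangle S|^2\le\delta\sum_{(A,S)}\omega_{t+1}|A\cap S|\,|A\triangle S|\le\delta\sum_ue(u)=O(\delta\Phi).$$

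*Case 2: one endpoint, say $u$, lies in $R$.* Then $|H|>1$. Every $C_\alpha$ has $O(\delta n)$ elements, by Definition 2 if $\alpha$ is anchored and by Lemma 4 if it is free. The two leaves of $u$ have at most $2L=O(1)$ proper ancestors $\alpha$. Together with (3), this shows that all but $O(\delta n)$ elements $v$ lie outside $R$ and outside all these sets $C_\alpha$.

For such a $v$, the leaves $v_0$ and $v_1$ have the same colour, and the same distance from each leaf of $u$. So $c_{01}=c_{00}$ and $c_{10}=c_{11}$, and (5) holds. The remaining $O(|R|\delta n)$ pairs have error $O(\omega_1)$ each. By (3) their total is $O(\delta\Phi)$. □

**Proof of Theorem 1:** We first finish the proof of (1). If the part $Z$ is a singleton, then $U_Z$ is a candidate of type (a).

Otherwise let $Z$ belong to a piece of size $s$ at level $\tau$, and let $z$ be as above. Then $Z$ has no exceptional element. So it has default colours, and it is contained in $P_z$ for some $(\tau,s)$-pool $P$. Apply Lemma 1 to the restriction of $V$ to $Z$, and label the rest of $P_z$ "stay". This labelling is available in (b), and the resulting solution differs from $U_Z$ only on pairs inside $Z$. Hence some candidate of type (b) costs at most $\mathrm{cost}(U_Z)+O(\delta^4s^2\omega_\tau)$.

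Each piece has at most $\delta^{-2}$ such parts, so by (4) these errors sum to $O(\delta\Phi)$. Lemmas 5 and 6 now give (1).

Choose $\delta$, depending on $\Lambda$ and $\varepsilon$, so that the last term of (1) is at most $\varepsilon\Phi/10$. If $\mathrm{cost}(U)>(2+\varepsilon)\mathrm{cost}(V)$, then the right side of (1) is at most
$$\Big(\frac2{2+\varepsilon}-1+\frac{3\varepsilon}{20}\Big)\mathrm{cost}(U)\le-\frac\varepsilon6\,\mathrm{cost}(U).$$
One of the at most $n$ candidates in (1) then passes the test in step (4). So the algorithm can stop only at a $(2+\varepsilon)$-approximation.

The initial cost is at most $\Lambda n^2\omega_L$. By (R3), at most one solution costs less than $\omega_1/\Lambda$. Hence there are $O(n(L+\log n)/\varepsilon)$ iterations. Each forms at most $f(\Lambda,\varepsilon)n^3L$ candidates. We repeat each call to Lemma 3 a number of times logarithmic in $n$ and in the total number of calls, and keep the best answer. Then all calls succeed with probability at least $1-1/n$. □

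### 3.3. Closest ultrametric

**Theorem 3.** *Let $1\le p<\infty$ and $\varepsilon>0$. Given an $M$-separated $D$, one can find, with probability at least $1-1/n$, an ultrametric whose $\ell_p$ distance from $D$ is at most $2^{1/p}+\varepsilon$ times the minimum over all real-valued ultrametrics. The running time is $f(M,p,\varepsilon)$ times a fixed polynomial in $n$ and $\log(D_{\max}/D_{\min})$.*

**Proof:** Let $0<\kappa\le1/(4M+4)$ and $\eta=\kappa^2$, where we may assume $M\ge1$. Let $\gamma_1<\dots<\gamma_L$ consist of the values of $D$, together with those powers of $1+\eta$ in $[D_{\min},D_{\max}]$ that differ from every value of $D$ by a factor of at least $1+\eta$. Consecutive ratios are at least $1+\eta$. They are less than $(1+\eta)^3$, since a larger gap would contain another such power. In particular, $L\le1+\log_{1+\eta}(D_{\max}/D_{\min})$.

We first show that little is lost by using only these distances. Clamping an ultrametric to $[D_{\min},D_{\max}]$ increases no error. On this interval define a map $\varphi$ as follows. If $|x-b|\le\kappa b$ for a value $b$ of $D$, let $\varphi(x)=b$. These zones are disjoint. Otherwise let $\varphi(x)$ be the largest $\gamma_t\le x$. The map $\varphi$ is nondecreasing, so it takes ultrametrics to ultrametrics. For any value $a$ of $D$, one of three cases applies.

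- If $x$ is in the zone of $a$, then $\varphi(x)=a$.
- If $x$ is in the zone of $b\ne a$, then $|x-a|\ge b/(2M+2)$ and $|\varphi(x)-x|\le\kappa b$.
- If $x$ is in no zone, then $x\le a+|x-a|\le2|x-a|/\kappa$ and $|\varphi(x)-x|\le3\eta x$.

In each case $|\varphi(x)-a|\le(1+6M\kappa)|x-a|$.

Now form an instance with one colour, scales $\omega_t=\gamma_t^p$, and costs
$$c_{uv}(t)=\big|\max(\gamma_t,\kappa D_{uv})-D_{uv}\big|^p.$$
This cost lies between $(1-\kappa)^p|\gamma_t-D_{uv}|^p$ and $|\gamma_t-D_{uv}|^p\le\omega_L$. The target is the level with $\gamma_t=D_{uv}$.

Conditions (R1) and (R4) are clear. For (R2), let $s\le t$. If $\gamma_t\le\kappa D_{uv}$, the two costs are equal, and otherwise both lie in $[0,(\gamma_t/\kappa)^p]$. For (R3), any level other than the target costs at least $(\eta/2)^p\max(\gamma_t,D_{uv})^p$. So the instance is $\Lambda$-regular for a $\Lambda$ depending only on $\kappa$ and $p$.

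Theorem 1, with accuracy $\kappa$, gives the ratio $(2+\kappa)^{1/p}(1+6M\kappa)/(1-\kappa)$ in the $\ell_p$ norm. For small $\kappa$ this is at most $2^{1/p}+\varepsilon$. □

### 3.4. Closest tree metric

As in [1], we root the tree at an element $a$. That reduction fixes the depth of each $u$ to be $D_{au}$, which is where its factor 3 arises. We let the depths vary, and charge only a small penalty for departing from $D_{au}$. The penalty is what secures (R3).

A *description* consists of nonnegative numbers $h_u$ and $g_{uv}$ such that, for all distinct $u,v,w$,
$$g_{uv}\le\min(h_u,h_v),\qquad g_{uw}\ge\min(g_{uv},g_{vw}).$$
A rooted tree gives a description, in which $h_u$ is the depth of $u$ and $g_{uv}$ is the depth of the lowest common ancestor of $u$ and $v$. Its distances are
$$T_{uv}=h_u+h_v-2g_{uv}.$$
Conversely, a description gives a tree with these distances: take a segment $[0,h_u]$ for each $u$, and identify the segments of $u$ and $v$ along $[0,g_{uv}]$. Applying one nonnegative nondecreasing map to all the numbers of a description gives another description.

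Let $D$ take values in $\{1,\dots,M\}$, and put $D_{aa}=0$. Let $T^*$ be a closest tree metric, and let $E=\|T^*-D\|_p^p$. For $0<\kappa\le1$ define
$$Q=M+\lceil M/\kappa\rceil,\qquad J=\lceil\kappa^{-p}\rceil,\qquad N_j=2\lceil4/\kappa\rceil^j,\qquad N=N_J.$$

**Lemma 7.** *There are an element $a$ and a description with all its numbers in $\{0,1/N,2/N,\dots,Q\}$ such that*
$$\|T-D\|_p^p\le(1+52\kappa)^pE\qquad\text{and}\qquad n\sum_u|h_u-D_{au}|^p\le2^{p+1}E.$$

**Proof:** By averaging, choose $a$ with $n\sum_u|T^*_{au}-D_{au}|^p\le2E$, and root $T^*$ at $a$.

First replace every number of the description by its minimum with $Q$. This increases no distance and no depth error $|h_u-D_{au}|$. It affects only pairs containing an element of depth greater than $Q$, and there are at most $(2E/n)(\kappa/M)^p$ such elements. The new error of an affected pair is at most the larger of $M$ and its old error. Writing $x_{uv}$ for the pair errors and $y_u$ for the depth errors after this step, we get
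$$\sum_{uv}x_{uv}^p\le(1+2\kappa)E,\qquad n\sum_uy_u^p\le2E.$$

Put $r_{uv}=\max(x_{uv},y_u,y_v)$, so that $\sum r_{uv}^p\le5E$. The windows $[1/(4N_j),\,1/(\kappa N_j))$, for $1\le j\le J$, are disjoint. So for some $j$, the pairs with $r_{uv}$ in window $j$ contribute at most $5\kappa^pE$ to this sum.

Round every number to the nearest multiple of $1/N_j$, breaking ties downward. Since $N_j$ divides $N$, the result lies in the required grid. Each $D_{au}$ is a multiple of $1/N_j$, so each depth error at most doubles. This proves the second inequality.

Each distance changes by at most $2/N_j$. We distinguish three kinds of pairs.

- If $r_{uv}$ lies below the window, then $h_u$ and $h_v$ are within $1/(4N_j)$ of $D_{au}$ and $D_{av}$. Also $g_{uv}$ is within $3/(8N_j)$ of $(D_{au}+D_{av}-D_{uv})/2$. As $N_j$ is even, all three numbers are rounded to exactly these values, and the new error is zero.
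- If $r_{uv}$ lies in the window, the distance changes by at most $8r_{uv}$.
- If $r_{uv}$ lies above the window, the distance changes by at most $2\kappa r_{uv}$.

By Minkowski's inequality, the new error vector has norm at most
$$((1+2\kappa)E)^{1/p}+8\kappa(5E)^{1/p}+2\kappa(5E)^{1/p}\le(1+52\kappa)E^{1/p}.\qquad\square$$

**Theorem 4.** *Let $1\le p<\infty$ and $\varepsilon>0$. Given $D$ with values in $\{1,\dots,M\}$, one can find in time $f(M,p,\varepsilon)\,n^{O(1)}$, with probability at least $1-1/n$, a tree metric whose $\ell_p$ distance from $D$ is at most $2^{1/p}+\varepsilon$ times the minimum over all tree metrics.*

**Proof:** For each $a\in X$ we form an instance. The colours are $H=\{0,1/N,\dots,Q\}$, and the default colour of $u$ is $D_{au}$. There are $L=QN+1$ levels. Level $t$ has scale $\omega_t=t$ and stands for the depth $\lambda_t=(L-t)/N$. The costs are
$$\begin{aligned}c_{uv}(i,j,t)={}&\big|i+j-2\min(\lambda_t,i,j)-D_{uv}\big|^p\\&+\kappa|i-D_{au}|^p+\kappa|j-D_{av}|^p+\mathbf 1[\lambda_t>\min(i,j)].\end{aligned}$$

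We check regularity. The quantity $i+j-2\min(\lambda_t,i,j)$ is nondecreasing in $t$, so the first term is nonincreasing and then nondecreasing. The first term is constant on the initial range of levels with $\lambda_t\ge\min(i,j)$, and the indicator equals $1$ on all but the last level of that range. Adding the indicator therefore preserves (R1).

All costs belong to a finite set determined by $M$, $p$ and $\kappa$. A zero cost forces the default colours and $\lambda_t=(D_{au}+D_{av}-D_{uv})/2$. So a pair has at most one triple $(i,j,t)$ of cost zero, and if it has one, then $t$ is its target. Since $L$ and $|H|$ are bounded, all remaining requirements hold for a $\Lambda$ depending only on $M$, $p$ and $\kappa$.

A solution $(h,U)$ gives a description with $g_{uv}=\min(\lambda_{U_{uv}},h_u,h_v)$. Its tree satisfies $\|T-D\|_p^p\le\mathrm{cost}(U)$. Conversely, for the element $a$ of Lemma 7, the description in that lemma gives a solution in which all indicators vanish. Its cost is at most
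$$\big((1+52\kappa)^p+2^{p+1}\kappa\big)E.$$

Apply Theorem 1 with accuracy $\kappa$ for every $a$, and return the best tree. With probability at least $1-1/n$,
$$\|T-D\|_p^p\le(2+\kappa)\big((1+52\kappa)^p+2^{p+1}\kappa\big)E.$$
For $\kappa$ small in terms of $p$ and $\varepsilon$, this is at most $(2^{1/p}+\varepsilon)^pE$. □

## 4. Conclusion

At every fixed precision, both fitting problems can be approximated within $2^{1/p}+\varepsilon$. The main open question is whether this ratio can be achieved in polynomial time on arbitrary data. Our proof needs the gap between two consecutive levels to be comparable to the total height below them. Without this, sparse structure near the leaves can matter as much as dense structure near the root, and a template of bounded size no longer captures a subtree. It is also open whether Theorem 4 extends to all $M$-separated data, and whether the methods that go below 2 for correlation clustering [4, 8] can do so for hierarchies by an amount independent of $M$.
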